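\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\renewcommand*{\algorithmcfname}{Listing}
\SetKwInput{KwData}{In}
\SetKwInput{KwResult}{Out}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\at}{at}
\DeclareMathOperator{\scc}{scc}
\DeclareMathOperator{\core}{core}
\DeclareMathOperator{\acyc}{acyc}
\DeclareMathOperator{\heads}{heads}
\DeclareMathOperator{\LM}{LM}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\adj}{adj}
\newcommand{\C}{\mathcal{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\val}[2]{[\![#1]\!]_{#2}}
\newcommand{\odd}{\mathit{odd}}

\title{Which Positive Cycles are Hard?\\
A Treewidth-Aware Classification for Counting\\ in Head-Cycle-Free ASP}
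\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Positive cycles are the reason why known algorithms for normal answer set programs depend more heavily on the treewidth~$k$ than algorithms for SAT. Fandinno and Hecher showed that cycles are harmless when they lie in small strongly-connected components. We ask which cycles are harmless in general, and answer this for counting the answer sets of head-cycle-free programs.

To an \emph{arbitrary} class~$\C$ of recursive components we attach a number~$\rho(\C)$, the growth rate of the ranks of the matrices that record whether two sets of rules are acyclic together. We give one deterministic algorithm that knows nothing about~$\C$ and counts in time $2^{\Oh(k(1+\log\rho(\C)))}\cdot\poly(n)$. If \#SAT needs time exponential in the treewidth, then this exponent is optimal on every class up to an absolute constant factor, and no single-exponential algorithm exists when $\rho(\C)$ is infinite. Under a non-uniform version of the assumption, the algorithm also matches every competitor on every class at intermediate runtimes such as $2^{\Oh(k\log\log k)}\cdot\poly(n)$. Without any assumption, $\Theta(1+\log\rho(\C))$ is the optimal factor by which treewidth grows in translations to model counting with rational, possibly negative, weights. Finally, if SAT needs time exponential in the treewidth, then no efficiently recognizable parameter describes the single-exponential classes, either for counting or for consistency.
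\end{abstract}

\section{Introduction}

In Answer Set Programming (ASP)~\cite{BET11}, a problem is described by rules, and its solutions are the answer sets of the resulting program. Every atom of an answer set needs a non-circular derivation. For normal and head-cycle-free (HCF) programs this requirement leaves the consistency problem in NP, but it shows up once runtime is measured in the treewidth~$k$. The standard algorithm for SAT takes time $2^{\Oh(k)}\cdot\poly(n)$, and the one for HCF programs takes time $2^{\Oh(k\log k)}\cdot\poly(n)$~\cite{FH19}. Hecher~\cite{H22} proved a matching lower bound under the exponential time hypothesis (ETH).

Fandinno and Hecher~\cite{FH20} found that the extra cost depends on the cycles at hand. If all strongly-connected components (SCCs) of the positive dependency digraph have fewer than~$\ell$ atoms, then answer sets can be found and counted in time $2^{\Oh(k\log\ell)}\cdot\poly(n)$. Small SCCs are thus sufficient for single-exponential time. This leaves the general question: given any restriction on the recursive parts of a program, what is the best possible dependence on the treewidth?

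We answer this question for counting, the task behind probabilistic inference in ASP, up to a constant factor in the exponent and under a hardness assumption for \#SAT. Split the recursive rules into two parts that share~$q$ atoms. Form the matrix that tells, for a subset of each part, whether their union is acyclic. For a class~$\C$ of recursive components, let $\rho(\C)\in[1,\infty]$ be least such that all these matrices have rank at most~$\rho(\C)^q$. This single number governs the cost of the cycles. The class need not be decidable or closed under any operation.

\smallskip\noindent
\textbf{Contributions.} Our results concern HCF programs.
\begin{enumerate}
\item We count answer sets in time polynomial in~$2^k$, the input size, and the largest rank of an acyclicity matrix at a bag of the decomposition (Theorem~\ref{thm:algo}). The algorithm receives no structural information besides the decomposition.

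\item If \#SAT needs time exponential in the treewidth, then counting on~$\C$ is single-exponential if and only if $\rho(\C)<\infty$, and the optimal exponent is $\Theta(k(1+\log\rho(\C)))$ with constants independent of~$\C$ (Theorem~\ref{thm:class}). Under a non-uniform version of this assumption, whenever any algorithm counts on~$\C$ in time $2^{\Oh(k\varphi(k))}\cdot\poly(n)$, so does ours. Here $\varphi\geq 1$ is any nondecreasing function with $\varphi(k^2)=\Oh(\varphi(k))$ (Theorem~\ref{thm:univ}).

\item Unconditionally, the best translation from~$\C$ to model counting with rational weights multiplies the treewidth by $\Theta(1+\log\rho(\C))$ (Theorem~\ref{thm:trans}). The upper bound uses negative weights. The lower bound also covers all bijective translations to SAT, regardless of their size and runtime.

\item If SAT needs time exponential in the treewidth, then $\rho$ cannot be replaced by any parameter whose bounded values are recognizable in polynomial time. No such parameter describes the single-exponential classes for consistency either (Theorem~\ref{thm:noparam}).
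\end{enumerate}

The main obstacle is that a small rank is not an algorithm. The matrices have exponential size, and we are not given a factorization. We construct one by adding the atoms one at a time. In an acyclic digraph, the set of vertices reachable from a given vertex is the \emph{unique} solution of a system of local equations. Hence one more atom enlarges the representation of acyclicity by a factor of only~$3^{k+1}$. Every intermediate function is a restriction of the final one, so linear algebra removes this factor again before the next atom is added.

\smallskip\noindent
\textbf{Related Work.}
The conference version of~\cite{FH20} refines the SCC size to the largest number~$\iota$ of atoms of one SCC in a bag. Hecher~\cite{H23} gives a matching lower bound under ETH, by a reduction that stores truth assignments in derivation orders and thereby decreases treewidth. Answer sets of arbitrary programs can be counted in time double-exponential in~$k$~\cite{JPW09}, and uniquely provable programs have a bijective translation to SAT of treewidth~$\Oh(k^2)$~\cite{H22}. Treewidth-aware cycle breaking for counting is studied in~\cite{EHK21,HK23}. These works analyze particular parameters or encodings. We are not aware of a classification over all classes.

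Low rank speeds up dynamic programming in the work of Bodlaender et al.~\cite{BCKN15}, where the factorization is supplied by hand for each problem. Our lower bounds use the idea of Curticapean, Lindzey, and Nederlof~\cite{CLN18} to cancel unwanted states with an inverse matrix, inside the block scheme of~\cite{LMS11}. Our data structure and its minimization are known from weighted tree automata~\cite{KMW17}. They appear in knowledge compilation in the work of Onaka et al.~\cite{ONNY25} and of de Colnet and Szeider~\cite{CS26}. Growing an instance and shrinking a certificate in turn is the pattern of iterative compression~\cite{RSV04}, and incremental compilation of logic programs is used in~\cite{V16}. What we add is an order of construction in which every intermediate result is bounded by the same quantity that yields the lower bound.

\section{Background}\label{sec:background}

Logarithms are binary and ranks are taken over~$\mathbb{Q}$. For a statement~$P$, the value $[P]$ is~$1$ if $P$ holds and~$0$ otherwise. The input size is denoted by~$n$.

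\smallskip\noindent
\textbf{Answer Set Programming (ASP).}
A \emph{program}~$\Pi$ is a finite set of rules. A rule~$r$ consists of pairwise disjoint sets of atoms: the head~$H_r$, the positive body~$B_r^+$, and the negative body~$B_r^-$. We write $\at(\cdot)$ for the atoms occurring in an object. A set~$I$ of atoms makes the body of~$r$ true if $B_r^+\subseteq I$ and $B_r^-\cap I=\emptyset$. It \emph{satisfies}~$r$ if it meets~$H_r$ or does not make the body true. It is an \emph{answer set} if it is a minimal model of $\{H_r\leftarrow B_r^+\mid r\in\Pi,\ B_r^-\cap I=\emptyset\}$.

For a set~$S$ of rules, the \emph{positive dependency digraph}~$D_S$ has an arc from~$b$ to~$a$ whenever $b\in B_r^+$ and $a\in H_r$ for some $r\in S$. We put $\acyc(S)=[D_S\text{ is acyclic}]$, and $\heads(S)$ is the union of the heads. The SCC of~$a$ in~$D_\Pi$ is $\scc(a)$. A program is \emph{HCF} if no head contains two atoms of one SCC, and \emph{normal} if every head has at most one atom, written~$h_r$. \emph{Shifting} replaces a disjunctive rule by one rule for each head atom, with the other head atoms moved to the negative body. For HCF programs it preserves the answer sets~\cite{BD94}.

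Let $\LM(P)$ be the least model of a family~$P$ of definite rules $a\leftarrow B$. For a normal program~$\Pi$, let $\Pi(I)$ contain the rules that have a head and whose body is true in~$I$. Then $I$ is an answer set if and only if
\begin{equation}\label{eq:as}
I\models\Pi\quad\text{and}\quad \LM(\{h_r\leftarrow B_r^+\mid r\in\Pi(I)\})=I .
\end{equation}

\begin{example}\label{ex:run}
Let $\Pi$ consist of $r_1\colon a\leftarrow b$, $r_2\colon b\leftarrow a$, $r_3\colon a\leftarrow c$, $r_4\colon b\leftarrow c$, $r_5\colon c\leftarrow\neg d$, and $r_6\colon d\leftarrow\neg c$. Its answer sets are $\{a,b,c\}$ and~$\{d\}$. The model $\{a,b,d\}$ violates the second condition of~\eqref{eq:as}.
\end{example}

\smallskip\noindent
\textbf{Tree Decompositions (TDs).}
A \emph{TD} $\T=(T,\chi)$ of a program is a rooted tree~$T$ with a bag~$\chi(t)$ of atoms at every node. The atoms of each rule lie in a common bag, and the nodes whose bags contain a given atom form a subtree. The \emph{width} is the largest bag size minus one, and the \emph{treewidth} is the least width of a TD. This is the treewidth of the primal graph. The same notions apply to CNF formulas. Inputs come with a TD, whose width is called~$k$. If none is given, one of width at most twice the treewidth plus one can be found in single-exponential time~\cite{K21}.

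Let $Z=\Pi\cup\at(\Pi)$, and put $\at(a)=\{a\}$ for an atom~$a$. A \emph{layout} is a rooted binary tree whose leaves are the elements of~$Z$. We write $Z_t$ for the leaves below~$t$, and $X_t=\at(Z_t)\cap\at(Z\setminus Z_t)$. From a TD we get, in polynomial time, a layout in which every~$X_t$ lies in a bag. To do so, attach each $z\in Z$ as a leaf to a bag containing~$\at(z)$, make the tree binary by duplicating bags, delete subtrees without elements of~$Z$, and suppress nodes with one child.

\smallskip\noindent
\textbf{Complexity Assumptions.}
Refutations of ETH were announced in 2026; see the discussion in~\cite{BMSS26}. None of our results assumes ETH. Our conditional results use one of the following statements.
\begin{description}
\item[TW.] For some $\delta>0$, SAT cannot be solved in time $2^{\delta k}\cdot\poly(n)$.
\item[\#TW.] For some $\delta>0$, \#SAT cannot be solved in time $2^{\delta k}\cdot\poly(n)$.
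\item[Non-uniform \#TW.] There is $\delta>0$ such that for every~$c$ and all sufficiently large~$m$, there is an input size~$n$ at which \#SAT with a TD of width less than~$m$ has no Boolean circuit of size $2^{\delta m}n^c$.
\end{description}
TW implies \#TW and $\mathrm{P}\neq\mathrm{NP}$. All three statements allow formulas that are much larger than their width and have long clauses, and to our knowledge none has been refuted. Some assumption of this kind is unavoidable: \#SAT and counting for programs without positive cycles reduce to each other with linear growth of the treewidth~\cite{FH20}.

\section{Measuring Positive Cycles by Rank}\label{sec:rank}

We first isolate the part of a program that is responsible for its cycles. A \emph{core} is a finite set~$\Sigma$ of definite rules $a\leftarrow B$ with $B\neq\emptyset$ such that every arc of~$D_\Sigma$ lies on a cycle. It splits into atom-disjoint \emph{components}, one for each SCC. The core of a program is
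\[
\core(\Pi)=\{\,a\leftarrow B_r^+\cap\scc(a)\mid r\in\Pi,\ a\in H_r,\ B_r^+\cap\scc(a)\neq\emptyset\,\}.
\]
A \emph{class}~$\C$ is any set of strongly connected cores. A \emph{$\C$-program} is an HCF program such that every component of its core is, up to renaming, a member of~$\C$. Tight programs correspond to the empty class, and the SCC-bounded programs of~\cite{FH20} to the class of cores with a bounded number of atoms.

\begin{definition}
A \emph{separation} of a core~$\Sigma$ is a pair $(\Sigma_1,\Sigma_2)$ with $\Sigma_1\cup\Sigma_2=\Sigma$; the parts may overlap. Its \emph{separator} is $\at(\Sigma_1)\cap\at(\Sigma_2)$, and its \emph{order} is the size of the separator. Its \emph{rank} is the rank of the \emph{acyclicity matrix}
\[
M[S_1,S_2]=\acyc(S_1\cup S_2)\qquad(S_1\subseteq\Sigma_1,\ S_2\subseteq\Sigma_2).
\]
For a program~$\Pi$ with a TD~$\T$, let $R(\Pi,\T)$ be the largest rank of a separation of $\core(\Pi)$ whose separator lies in a bag. For a class~$\C$, let $\rho(\C)$ be the least $\rho\in[1,\infty]$ such that, for all~$q$, every separation of order~$q$ of a member of~$\C$ has rank at most~$\rho^q$.
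\end{definition}

\begin{lemma}[Rank Bounds]\label{lem:rank}
A separation of order~$q$ has rank at most~$q^q$, where $0^0=1$. Its rank is the product of the ranks of the separations that it induces on the components. In particular, $R(\Pi,\T)\leq\rho(\C)^{k+1}$ for every $\C$-program~$\Pi$.
\end{lemma}
\begin{proof}
Let $X$ be the separator. An ordered partition $(X_1,\ldots,X_j)$ of~$X$ into nonempty blocks \emph{respects} a digraph on~$X$ if every arc leads to a strictly later block. The sum of $(-1)^{q-j}$ over these partitions is~$0$ if the digraph has a cycle, since then there are none. Otherwise it is~$1$, a case of Stanley's reciprocity~\cite{S73}. Indeed, $X_1$ can be any nonempty set of sources, the signs $(-1)^{|X_1|-1}$ add up to~$1$, and induction applies to the rest.

Let $K(S_i)$ be the digraph on~$X$ that records reachability by nonempty paths in~$D_{S_i}$. A cycle can change sides only in~$X$. So $S_1\cup S_2$ is acyclic if and only if $S_1$, $S_2$, and $K(S_1)\cup K(S_2)$ are. Therefore
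\[
M[S_1,S_2]=\sum_{(X_1,\ldots,X_j)}(-1)^{q-j}\prod_{i=1,2}\acyc(S_i)\cdot[(X_1,\ldots,X_j)\text{ respects }K(S_i)],
\]
a sum of at most~$q^q$ matrices of rank one. Finally, $M$ is the Kronecker product of the matrices of the components, and their separators partition~$X$.
\end{proof}

\begin{example}\label{ex:easy}
The core in Example~\ref{ex:run} is $\{r_1,r_2\}$. Separating its two rules gives the matrix $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$ of rank~$2$.

Large and dense components can have small rank as well. Take a connected graph with at least one edge, and give every vertex~$a$ the single rule $a\leftarrow N(a)$, where $N(a)$ is its neighborhood. A set of rules is acyclic if and only if its heads are independent. Adjacent heads from different sides both lie in the separator, so a nonzero row of~$M$ is determined by its heads in the separator. The class of these cores has $\rho\leq2$.
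\end{example}

\begin{example}\label{ex:hard}
For $j\geq2$, let $H_j$ be the core on $u_1,v_1,\ldots,u_j,v_j$ with the parts
\[
H_j^1=\{u_i\leftarrow v_{i'}\mid i\neq i'\},\qquad
H_j^2=\{v_i\leftarrow u_i\mid i\leq j\}\cup\{v_i\leftarrow u_i,v_{i'}\mid i\neq i'\}.
\]
For a permutation~$\pi$, let $P_\pi$ contain $u_{\pi(i)}\leftarrow v_{\pi(i-1)}$ for all $i>1$. Let $Q_\pi$ contain $v_{\pi(1)}\leftarrow u_{\pi(1)}$ and $v_{\pi(i)}\leftarrow u_{\pi(i)},v_{\pi(i-1)}$ for all $i>1$. The union $P_\pi\cup Q_{\pi'}$ orders the atoms~$v_i$ according to both permutations, and it is acyclic exactly if $\pi=\pi'$. So this separation has order~$2j$ and rank at least~$j!$. Together with Lemma~\ref{lem:rank}, the class of cores with at most $\ell\geq2$ atoms has $1+\log\rho=\Theta(\log\ell)$.
\end{example}

Restrictions on the dependency digraph alone are a special case. For a set~$\mathcal{D}$ of strongly connected digraphs, take all cores~$\Sigma$ with $D_\Sigma\in\mathcal{D}$. Splitting each rule $a\leftarrow B$ into the rules $a\leftarrow b$ for $b\in B$ keeps separators and cannot decrease ranks. So in this case $\rho$ is determined by the acyclicity matrices of arc sets.

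\subsection{An Algorithm for Rank-bounded ASP and Treewidth}

The goal of this section is the following result.

\begin{theorem}[Runtime]\label{thm:algo}
There is a deterministic algorithm that, given an HCF program~$\Pi$ and a TD~$\T$ of width~$k$, counts the answer sets of~$\Pi$ in time $(2^k\cdot R(\Pi,\T)\cdot n)^{\Oh(1)}$. The same holds for weighted counting with rational literal weights.
\end{theorem}

Shifting changes neither the TDs nor the core. So we assume that $\Pi$ is normal, and we fix a layout obtained from~$\T$.

\subsubsection*{From Derivability to Acyclicity.}
An answer set can have many derivations. The next identity counts them with signs so that they contribute~$1$ in total. It is the version for definite rules of a formula of Satyanarayana~\cite{S82} on network reliability.

\begin{lemma}[Cancellation]\label{lem:cancel}
Let $P$ be a finite family of definite rules over a set~$I$ of atoms, where facts and repeated rules are allowed. Then
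\[
[\LM(P)=I]=\sum_{S\subseteq P,\ \heads(S)=I}(-1)^{|S|+|I|}\acyc(S).
\]
\end{lemma}
\begin{proof}
We use induction on~$|I|$. For $I=\emptyset$ both sides are~$1$. Let $I\neq\emptyset$. If $P$ has no fact, then $\LM(P)=\emptyset$. Moreover, in every~$S$ of the sum each atom has an incoming arc, so $S$ is cyclic. Both sides are~$0$.

Otherwise fix a fact $p\in P$ with head~$a$. Consider those~$S$ that contain a member other than~$p$ with head~$a$. Adding or removing~$p$ keeps $\heads(S)$ and~$D_S$ and flips the sign, so these terms cancel. In the remaining terms, $p$ is the only rule for~$a$, and $a$ lies on no cycle. Obtain~$P'$ by deleting all rules with head~$a$ and deleting~$a$ from all bodies. The remaining terms are exactly those of the sum for~$P'$ and $I\setminus\{a\}$. Since $\LM(P)=\LM(P')\cup\{a\}$, the claim follows.
\end{proof}

\begin{example}
Take $I=\{a,b,c\}$ in Example~\ref{ex:run}. The acyclic subsets of~$\Pi(I)$ with head set~$I$ consist of~$r_5$ and one of $\{r_3,r_4\}$, $\{r_2,r_3\}$, $\{r_1,r_4\}$, $\{r_1,r_3,r_4\}$, $\{r_2,r_3,r_4\}$. They contribute $3-2=1$. For $I=\{a,b,d\}$ there is no such subset.
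\end{example}

\subsubsection*{Linear Dynamic Programming.}
A \emph{representation} of a function $f\colon2^Z\to\mathbb{Q}$ has a dimension~$d_t$ at every node~$t$ of the layout, with dimension~$1$ at the root. It lists two vectors $v_z(\emptyset),v_z(\{z\})\in\mathbb{Q}^{d_z}$ at each leaf~$z$. At each inner node~$t$ with children~$t',t''$ it lists the coefficients of a bilinear map $\mu_t\colon\mathbb{Q}^{d_{t'}}\times\mathbb{Q}^{d_{t''}}\to\mathbb{Q}^{d_t}$. These data define
\[
v_t(A'\cup A'')=\mu_t(v_{t'}(A'),v_{t''}(A''))\qquad(A'\subseteq Z_{t'},\ A''\subseteq Z_{t''}),
\]
and the value at the root has to be~$f$. The \emph{width} is $\max_t d_t$. One may think of $v_t(A)$ as the table of a dynamic program. We let $M_t(f)$ be the matrix with entries $f(A\cup B)$ for $A\subseteq Z_t$ and $B\subseteq Z\setminus Z_t$.

The next lemma is essentially known~\cite{KMW17,CS26}. We include a proof because we apply it repeatedly and need the size of the output coefficients to be independent of the input representation.

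\begin{lemma}[Product and Compression]\label{lem:compress}
The following take polynomial time.
\begin{enumerate}
\item[(a)] From representations of~$f$ and~$g$ of widths~$d$ and~$d'$, compute one of $f\cdot g$ of width at most~$dd'$.
\item[(b)] From a representation of a nonzero function $f\colon2^Z\to\{0,1\}$, compute one in which every~$d_t$ is the rank of~$M_t(f)$, and every coefficient at~$t$ is a quotient of determinants of two $0/1$ matrices of order~$d_t$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), take tensor products of the leaf vectors and of the bilinear maps.

For (b), note that every $B\subseteq Z\setminus Z_t$ gives a linear form~$u_t(B)$ with $f(A\cup B)=u_t(B)(v_t(A))$. It is the identity at the root, and
\[
u_{t'}(B\cup A'')(x)=u_t(B)\bigl(\mu_t(x,v_{t''}(A''))\bigr),
\]
symmetrically for~$t''$. For explicit sets, $v_t(A)$ and $u_t(B)$ can be computed in polynomial time, since after clearing denominators each term uses at most one coefficient per node.

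Going upwards, choose a family~$\mathcal{A}_t$ of at most~$d_t$ sets whose vectors span all~$v_t(A)$. A leaf has two candidates. At an inner node, bilinearity lets us choose among the unions of a member of~$\mathcal{A}_{t'}$ and a member of~$\mathcal{A}_{t''}$. Going downwards, choose a family~$\mathcal{B}_t$ of at most~$d_t$ sets whose forms span all~$u_t(B)$. The root has the family~$\{\emptyset\}$. For~$t'$ it suffices to choose among the unions of a member of~$\mathcal{B}_t$ and a member of~$\mathcal{A}_{t''}$, and symmetrically for~$t''$.

Now the rows~$\mathcal{A}_t$ span the row space of~$M_t(f)$, and the columns~$\mathcal{B}_t$ span its column space. Shrink both families to bases. Their intersection is a nonsingular $0/1$ matrix. Let $c_t(A)$ be the coordinate vector of row~$A$ in the basis~$\mathcal{A}_t$. It is found by solving a linear system on the columns~$\mathcal{B}_t$, and by Cramer's rule its entries have the stated form. Expanding first in~$M_{t'}(f)$ and then in~$M_{t''}(f)$ gives, for every $B\subseteq Z\setminus Z_t$,
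\[
f(A'\cup A''\cup B)=\sum_{P\in\mathcal{A}_{t'},\,Q\in\mathcal{A}_{t''}}c_{t'}(A')_P\;c_{t''}(A'')_Q\;f(P\cup Q\cup B).
\]
Hence $c_t(A'\cup A'')=\sum_{P,Q}c_{t'}(A')_P\,c_{t''}(A'')_Q\,c_t(P\cup Q)$. This is a bilinear map whose coefficients are the entries of the vectors $c_t(P\cup Q)$. At the root the basis is one row with the single entry~$1$, so there $c_t(A)=f(A)$.
\end{proof}

\subsection{Compiling Acyclicity Atom by Atom}

The functions that we multiply come from local conditions. A \emph{local system} specifies a weight $w_z(x,J)\in\{-1,0,1\}$ for every $z\in Z$, $x\in\{0,1\}$, and $J\subseteq\at(z)$. For every rule with a head, it also specifies the pairs~$(x,J)$ on which the rule \emph{fires}. Given $A\subseteq Z$ and $U\subseteq\at(\Pi)$, each~$z$ is evaluated on the pair $([z\in A],U\cap\at(z))$. We call~$U$ a \emph{fixpoint} for~$A$ if $U$ equals the set of heads of the firing rules. The \emph{value} of the system is the function
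\[
g(A)=\sum_{U\text{ fixpoint for }A}\ \prod_{z\in Z}w_z([z\in A],U\cap\at(z)).
\]

\begin{lemma}[Local Systems]\label{lem:local}
The value of a local system has a representation of width at most~$3^{k+1}$, computable in time $(2^kn)^{\Oh(1)}$.
\end{lemma}
\begin{proof}
By inclusion and exclusion,
\[
[U\text{ is a fixpoint for }A]=\sum_{W\subseteq U}(-1)^{|W|}\prod_{r\text{ fires}}[h_r\in U\setminus W].
\]
A pair $W\subseteq U$ is a labeling of the atoms with three labels. So $g(A)$ is a sum, over all labelings, of a product with one factor for each $z\in Z$. That factor depends only on $[z\in A]$ and the labels of~$\at(z)$.

Index the coordinates at~$t$ by the labelings~$\lambda$ of~$X_t$. Let $v_t(A)_\lambda$ be the sum, over all extensions of~$\lambda$ to~$\at(Z_t)$, of the product of the factors of~$Z_t$. At a leaf this can be computed directly. At an inner node, the two subtrees share only atoms of $X_{t'}\cap X_{t''}$, and $X_t\subseteq X_{t'}\cup X_{t''}$. Thus $v_t(A)_\lambda$ is the sum, over the extensions of~$\lambda$ to $X_{t'}\cup X_{t''}$, of the product of the two corresponding child entries. This is bilinear.
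\end{proof}

Number the atoms $a_1,\ldots,a_N$ arbitrarily. For $A\subseteq Z$, let $A_i$ be the set of rules in~$A$ whose head is one of $a_1,\ldots,a_i$, and put $f_i(A)=\acyc(A_i)$. Then $f_0=1$, and $f_N$ tests all rules of~$A$ for acyclicity. We use two kinds of local systems.
\begin{itemize}
\item In the system with value~$g_i$, a rule~$r$ fires if $r\in A_i$ and $B_r^+$ meets $U\cup\{a_i\}$. The atom~$a_i$ has weight $[a_i\notin U]$, and all other weights are~$1$.
\item In the system with value~$g^*$, a rule with a head fires if it belongs to~$A$. An atom has weight~$-1$ if it is in both~$A$ and~$U$, weight~$1$ if it is in neither, and weight~$0$ otherwise. A rule $r\notin A$ has weight $[U\text{ satisfies }r]$, and a rule $r\in A$ has weight $-[r\in\Pi(U)]$.
\end{itemize}
Listing~\ref{alg:count} shows the algorithm. All functions in it are stored as representations.

\begin{algorithm}[t]
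\DontPrintSemicolon
\KwData{Normal program~$\Pi$ with atoms $a_1,\ldots,a_N$, and a layout.}
\KwResult{Number of answer sets of~$\Pi$.}
$f\leftarrow$ the constant function~$1$\;
\lFor{$i=1,\ldots,N$}{$f\leftarrow\mathsf{compress}(f\cdot g_i)$}
$h\leftarrow f\cdot g^*$\;
\Return $\sum_{A\subseteq Z}h(A)$\;
\caption{Counting answer sets by repeated compression.}\label{alg:count}
\end{algorithm}

\subsubsection*{Correctness and Runtime.}

\begin{lemma}[One More Atom]\label{lem:step}
For $1\leq i\leq N$ we have $f_i=f_{i-1}\cdot g_i$. Moreover, every matrix $M_t(f_i)$ has rank at most $R(\Pi,\T)$.
\end{lemma}
\begin{proof}
If $A_{i-1}$ is cyclic, both sides vanish at~$A$. So let $A_{i-1}$ be acyclic. The value $g_i(A)$ counts the fixpoints~$U$ with $a_i\notin U$. These are the sets $U\subseteq\{a_1,\ldots,a_{i-1}\}$ such that
\begin{enumerate}
\item[(i)] an atom belongs to~$U$ if and only if it has an in-neighbor from $U\cup\{a_i\}$ in~$D_{A_{i-1}}$, and
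\item[(ii)] no rule in~$A$ with head~$a_i$ has a positive body atom in $U\cup\{a_i\}$.
\end{enumerate}
By induction along a topological order, (i) has exactly one solution: the set of atoms reachable from~$a_i$ by a nonempty path in~$D_{A_{i-1}}$. For this set, (ii) says that no cycle of~$D_{A_i}$ passes through~$a_i$. Any other cycle would lie in~$D_{A_{i-1}}$. Hence $g_i(A)=f_i(A)$.

For the rank, let $\Sigma_1$ and~$\Sigma_2$ consist of the rules of $\core(\Pi)$ that arise from rules inside and outside~$Z_t$, respectively. The separator lies in~$X_t$ and thus in a bag. Cycles use only arcs within SCCs, so $f_i(A)$ tests the acyclicity of the core rules arising from~$A_i$. Therefore $M_t(f_i)$ is obtained from the acyclicity matrix of $(\Sigma_1,\Sigma_2)$ by selecting and repeating rows and columns.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algo}]
Write $R=R(\Pi,\T)$. Each~$f_i$ is $0/1$-valued with $f_i(\emptyset)=1$. By Lemmas~\ref{lem:compress} and~\ref{lem:step}, round~$i$ ends with a representation of~$f_i$ of width at most~$R$, whose coefficients have $\Oh(R\log(2R))$ bits. By Lemma~\ref{lem:local}, all products have width at most $3^{k+1}R$. So the representation of~$h$ is computed within the claimed time.

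Let $I\subseteq\at(\Pi)$ and $S\subseteq\Pi$. In $g^*(I\cup S)$, the atom weights force $U=I$. The value is $(-1)^{|S|+|I|}$ if $I\models\Pi$, $S\subseteq\Pi(I)$, and $\heads(S)=I$, and it is~$0$ otherwise. By~\eqref{eq:as} and Lemma~\ref{lem:cancel},
\begin{equation}\label{eq:h}
\sum_{S\subseteq\Pi}h(I\cup S)=[I\text{ is an answer set of }\Pi].
\end{equation}
So the returned value is correct. By multilinearity it is computed in one upward pass that starts from $v_z(\emptyset)+v_z(\{z\})$ at each leaf. For weighted counting, multiply the two summands at an atom by the weights of its two literals.
\end{proof}

Lemma~\ref{lem:rank} now gives the runtime that~\cite{FH20} obtains for consistency, and gives it for counting even when the SCCs are much larger than~$k$.

\begin{corollary}
If every bag contains at most~$\iota$ atoms of each SCC, then the answer sets of an HCF program can be counted in time $2^{\Oh(k\log(\iota+1))}\cdot\poly(n)$. One can always take for~$\iota$ the minimum of $k+1$ and the largest SCC size.
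\end{corollary}
\begin{proof}
If a separator inside a bag has~$q_C$ atoms in component~$C$, the rank is at most $\prod_Cq_C^{q_C}\leq\iota^{k+1}$.
\end{proof}

\section{Treewidth-Aware Reductions for Arbitrary Classes}

We now show that rank is also an obstruction. Let $s(\C)$ be the infimum of all $s\geq0$ such that the answer sets of $\C$-programs can be counted in time $2^{sk}\cdot\poly(n)$, with $s(\C)=\infty$ if there is no such~$s$. Let $s_\#$ be the corresponding number for \#SAT. Thus \#TW says that $s_\#>0$.

\begin{theorem}[Classification]\label{thm:class}
Assume \#TW. There is an absolute constant~$c$ such that every class~$\C$ satisfies
\[
\frac{s_\#}{7}\,(1+\log\rho(\C))\ \leq\ s(\C)\ \leq\ c\,(1+\log\rho(\C)).
\]
In particular, the answer sets of $\C$-programs can be counted in time $2^{\Oh(k)}\cdot\poly(n)$ if and only if $\rho(\C)<\infty$.
\end{theorem}

\begin{theorem}[Optimality on Every Class]\label{thm:univ}
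Assume non-uniform \#TW. Let $\C$ be any class, and let $\varphi\geq1$ be nondecreasing with $\varphi(k^2)=\Oh(\varphi(k))$. If some algorithm counts the answer sets of $\C$-programs in time $2^{\Oh(k\varphi(k))}\cdot\poly(n)$, then the algorithm of Theorem~\ref{thm:algo} does so too.
\end{theorem}

\subsection{Reduction from \#SAT}

A separation of order~$q$ and rank~$2^b$ can carry $b$~bits through $q$~atoms. To make this precise, we define a \emph{$b$-bit cell} on a separation $(\Sigma_1,\Sigma_2)$ of~$\Sigma$. It consists of sets~$P_\alpha$ and~$Q_\beta$ for $\alpha,\beta\in\{0,1\}^b$. Each~$P_\alpha$ contains rules of~$\Sigma_1$ and facts over~$\at(\Sigma_1)$, and each~$Q_\beta$ contains rules of~$\Sigma_2$ and facts over~$\at(\Sigma_2)$. We require that the matrix
\[
G[\alpha,\beta]=[\LM(P_\alpha\cup Q_\beta)=\at(\Sigma)]
\]
be nonsingular.

\begin{lemma}[Cells]\label{lem:cell}
Every separation of rank at least~$2^b$ has a $b$-bit cell.
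\end{lemma}
\begin{proof}
Let $V=\at(\Sigma)$. Add to~$\Sigma_1$ a fact for each of its atoms, and add to~$\Sigma_2$ a fact for each remaining atom of~$V$. Let $P$ and~$Q$ range over the subsets of the two enlarged parts. Put $G^*[P,Q]=[\LM(P\cup Q)=V]$ and
\[
Y[P,Q]=(-1)^{|P|+|Q|+|V|}\cdot[\heads(P\cup Q)=V]\cdot\acyc(P\cup Q).
\]
Lemma~\ref{lem:cancel}, applied to the disjoint union of~$P$ and~$Q$, gives $G^*[P,Q]=\sum_{P'\subseteq P,\,Q'\subseteq Q}Y[P',Q']$. So $G^*$ arises from~$Y$ by multiplication with two unitriangular matrices, and both have the same rank. The rows and columns of~$Y$ that contain all added facts form the acyclicity matrix, up to signs of rows and columns. Hence $G^*$ has a nonsingular submatrix of order~$2^b$.
\end{proof}

Fix a $b$-bit cell with $b\geq1$ on a separation of order at most~$q$, and a TD of~$\Sigma$ of width~$w$. Let $F$ be a CNF formula with a TD $(T,\chi)$ whose bags have at most~$m$ variables. We construct a program~$\Pi_F$.

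By duplicating bags, we may assume that every node has at most two children and that every clause is assigned to a node of its own, whose bag contains its variables. Let $L=\lceil m/b\rceil$, and take $L$ \emph{blocks} of $b$ \emph{slots} each. Going down the tree, assign a slot to each variable so that the variables in any bag have distinct slots.

A \emph{register}~$y$ is a tuple of $b$ atoms, and $\val{y}{\alpha}$ is the set of literals stating that it holds~$\alpha$. To \emph{guess} an atom~$u$ means to add $u\leftarrow\neg u'$ and $u'\leftarrow\neg u$ with a fresh atom~$u'$.

\emph{Nodes.} For every node~$t$ and block~$i$ we guess a register~$y_{t,i}$, with one atom per slot. Constraints make the atoms of slots that are unused in~$\chi(t)$ false. If a clause is assigned to~$t$, we add the constraint $\leftarrow\neg\mathit{sat}_t$ and a rule $\mathit{sat}_t\leftarrow l$ for each literal~$l$ of the clause, written over the registers of~$t$. For every variable of~$F$, we identify one of the register atoms representing it with the variable itself.

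\emph{Links.} For every node~$t$, child~$t'$, and block~$i$ there is a \emph{link} between $y'=y_{t',i}$ and $y=y_{t,i}$. Let $E[\alpha',\alpha]$ be~$1$ if $\alpha'$ and~$\alpha$ agree on the slots of block~$i$ that belong to variables in $\chi(t)\cap\chi(t')$, and~$0$ otherwise. Let $W=\adj(G)\cdot E$, where $\adj(G)$ is the adjugate. Then $W$ is an integer matrix with
\begin{equation}\label{eq:link}
G\cdot W=\det(G)\cdot E .
\end{equation}
Its entries have absolute value below~$2^p$ for some $p=2^{\Oh(b)}$. The link has its own copy of~$\at(\Sigma)$, a guessed register~$z$, guessed atoms $u_1,\ldots,u_p$, and fresh atoms $e_j$, $c_j$, and $\mathit{sign}$. Its rules are the following, for all $\alpha,\beta$ and $1\leq j\leq p$.
\begin{align}
&a\leftarrow B,\val{y'}{\alpha}&&\text{for }(a\leftarrow B)\in P_\alpha\label{r:write}\\
&a\leftarrow B,\val{z}{\beta}&&\text{for }(a\leftarrow B)\in Q_\beta\label{r:read}\\
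&\leftarrow\neg a&&\text{for }a\in\at(\Sigma)\label{r:all}\\
&a\leftarrow B,o_r&&\text{for }r=(a\leftarrow B)\in\Sigma,\ o_r\text{ fresh}\label{r:dead}\\[.4em]
&e_j\leftarrow\val{z}{\beta},\val{y}{\alpha}&&\text{if bit $j$ of }|W[\beta,\alpha]|\text{ is }1\label{r:bits}\\
&c_j\leftarrow\neg u_j,e_j;\quad c_j\leftarrow c_{j-1},\neg u_j;\quad c_j\leftarrow c_{j-1},e_j\label{r:cmp}\\
&\leftarrow\neg c_p\label{r:less}\\
&\mathit{sign}\leftarrow\val{z}{\beta},\val{y}{\alpha}&&\text{if }W[\beta,\alpha]<0\label{r:sign}
\end{align}
Bit~$1$ is the least significant one. The atoms $c_0$ and~$o_r$ occur in no head. So Rules~\eqref{r:dead} never apply; they only ensure that the core contains all of~$\Sigma$.

\emph{Parity.} Replace every node~$t$ by an upward path $(t,1),\ldots,(t,L)$, and make $(t',L)$ a child of~$(t,1)$ for every child~$t'$ of~$t$. We call this tree the \emph{spine}. Every spine node $(t,i)$ receives a parity atom. It is defined, by a truth table, as the exclusive or of the parity atoms of its at most two spine children and the sign atoms of the at most two links between~$y_{t,i}$ and a child of~$t$. The parity atom of the root is called~$\odd$.

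\subsubsection*{Correctness and Treewidth-Awareness.}

\begin{lemma}[Correctness]\label{lem:correct}
The core of~$\Pi_F$ consists of disjoint copies of~$\Sigma$. Let $\Delta=\det(G)^\nu\neq0$, where $\nu$ is the number of links. For every assignment~$J$ of~$F$,
\[
\sum_{\substack{I\text{ answer set of }\Pi_F\\ I\text{ agrees with }J}}(-1)^{[\odd\in I]}=\Delta\cdot[J\models F].
\]
If $G$ is the identity matrix, then $\Pi_F$ is consistent if and only if $F$ is satisfiable.
\end{lemma}
\begin{proof}
Positive cycles arise only from Rules~\eqref{r:write}, \eqref{r:read}, and~\eqref{r:dead}, which gives the first claim. Apart from the guesses, the program is stratified. So a valuation of the guessed atoms extends to exactly one answer set if its stratified model satisfies the constraints, and to none otherwise~\cite{LT94}.

Fix all registers~$y_{t,i}$, and consider a link with $y'=\alpha'$, $z=\beta$, and $y=\alpha$. Constraints~\eqref{r:all} hold if and only if $G[\alpha',\beta]=1$. By induction on~$j$, the atom~$c_j$ holds if and only if the number given by $u_1,\ldots,u_j$ is less than the number given by $e_1,\ldots,e_j$. So exactly $|W[\beta,\alpha]|$ choices of $u_1,\ldots,u_p$ satisfy~\eqref{r:less}. By~\eqref{r:sign}, the factor $(-1)^{[\odd\in I]}$ is the product of the signs of the entries of~$W$ over all links.

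The guesses of different links are independent. By~\eqref{eq:link}, each link therefore contributes the factor
\[
\sum_\beta G[\alpha',\beta]\,W[\beta,\alpha]=\det(G)\,E[\alpha',\alpha].
\]
The register values with all unused slots false and all entries $E[\alpha',\alpha]$ equal to~$1$ correspond bijectively to the assignments of~$F$, because the bags containing a variable form a subtree. The constraints on the atoms $\mathit{sat}_t$ keep exactly the models. This proves the identity. If $G$ is the identity matrix, then $W=E$ has no negative entry, so $\odd$ is never derived and $\Delta=1$.
\end{proof}

\begin{lemma}[Treewidth-Awareness]\label{lem:width}
The program~$\Pi_F$, the number~$\Delta$, and a TD of~$\Pi_F$ of width at most
\[
3q\lceil m/b\rceil+3b+w+6
\]
can be computed in time polynomial in~$2^b$, $m$, and the sizes of~$\Sigma$, $F$, and their TDs.
\end{lemma}
\begin{proof}
The bag of the spine node $(t,i)$ contains the following atoms:
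\begin{itemize}
\item the separator copies of all links, of all blocks, at the at most three edges incident with~$t$;
\item the register~$y_{t,i}$ and the registers~$z$ of the links of block~$i$ to the children of~$t$;
\item the atom $\mathit{sat}_t$, the sign atoms of those links, and the parity atoms of $(t,i)$ and its spine children.
\end{itemize}
These are at most $3qL+3b+6$ atoms.

For the link of block~$i$ between~$t$ and its child~$t'$, we attach three trees to the spine. To $(t',i)$ we attach the TD of~$\Sigma$ restricted to~$\at(\Sigma_1)$, with the separator and~$y'$ added to every bag. To $(t,i)$ we attach its restriction to~$\at(\Sigma_2)$, with the separator and~$z$ added to every bag. To $(t,i)$ we also attach a path whose $j$-th bag holds $y$, $z$, $\mathit{sign}$, $u_j$, $e_j$, $c_{j-1}$, and~$c_j$. Each atom~$o_r$ and each complementary atom of a guess gets an additional leaf bag, together with the other atoms of its rules.

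Every rule is covered, and all bags respect the bound. A separator copy occurs on the adjacent spine paths of~$t$ and~$t'$ and throughout the first two attached trees. Any other atom of the copy of~$\Sigma$ occurs in only one of these trees. A register occurs at one spine node and in trees attached there. The remaining atoms visibly occupy subtrees as well. The time bound follows since $\det(G)$ and $\adj(G)$ are computable in time~$2^{\Oh(b)}$.
\end{proof}

By Lemma~\ref{lem:correct}, the number of models of~$F$ is obtained from two calls to an answer set counter: add the constraint $\leftarrow\odd$ or $\leftarrow\neg\odd$, subtract the results, and divide by~$\Delta$.

\begin{proof}[Proof of Theorem~\ref{thm:class}]
The upper bound follows from Theorem~\ref{thm:algo} and Lemma~\ref{lem:rank}.

Guessing the variables of a formula and writing its clauses as constraints gives a program with empty core and width at most $\max(k,1)$. So $s(\C)\geq s_\#$. Now take a member of~$\C$ with a separation of order~$q$ and rank $R\geq2$. Let $b=\lfloor\log R\rfloor\geq(\log R)/2$, and fix a cell by Lemma~\ref{lem:cell}. The cell has constant size. By Lemmas~\ref{lem:correct} and~\ref{lem:width}, \#SAT at width~$k$ reduces in polynomial time to counting for $\C$-programs at width $3qk/b+\Oh(1)$. Hence
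\[
s(\C)\ \geq\ s_\#\cdot\frac{b}{3q}\ \geq\ \frac{s_\#}{6}\cdot\frac{\log R}{q}.
\]
Taking the supremum gives $6s(\C)\geq s_\#\log\rho(\C)$. Adding $s(\C)\geq s_\#$ completes the proof.
\end{proof}

For Theorem~\ref{thm:univ}, we turn an input on which our algorithm is slow into a cell for a circuit that is too small.

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
Fix the competing algorithm, and let $\delta$ be as in non-uniform \#TW. We claim that there are constants $C\geq1$ and~$k_0$ such that every $\C$-program~$\Pi$ with a TD~$\T$ of width $k\geq k_0$ satisfies
\begin{equation}\label{eq:claim}
R(\Pi,\T)\leq\max\bigl(n,\ 2^{C(k+1)\varphi(k^2)+1}\bigr).
\end{equation}
For $k<k_0$ the rank is bounded by Lemma~\ref{lem:rank}. So the claim and Theorem~\ref{thm:algo} give the result.

Suppose that \eqref{eq:claim} fails. Put $q=k+1$ and $b=\lfloor\log R(\Pi,\T)\rfloor$. Then
\[
n\leq2^{b+1}\qquad\text{and}\qquad Cq\,\varphi(k^2)\leq b\leq q\log q .
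\]
The core of~$\Pi$ has a TD of width at most~$k$ and a $b$-bit cell of order at most~$q$, all of size~$2^{\Oh(b)}$. Let $L=\lceil\log q\rceil$ and $m=Lb\leq b^2$. Consider a formula with a TD of width less than~$m$ and total size~$n'$. Lemmas~\ref{lem:correct} and~\ref{lem:width} turn it, in time $(2^bn')^{\Oh(1)}$, into a $\C$-program of width at most
\[
3qL+3b+k+6\ \leq\ 8qL\ \leq\ k^2,
\]
provided that $k_0$ is large. We run the competing algorithm twice and obtain the number of models.

Hardwire the core, its TD, and the cell, and convert this computation into circuits. For every~$n'$ we get a circuit of size at most
\[
2^{a(qL\varphi(k^2)+b)}\,(n')^a\ \leq\ 2^{am(1/C+1/L)}\,(n')^a,
\]
where $a$ depends only on the competing algorithm. Choose $C\geq2a/\delta$, and choose~$k_0$ so large that $L\geq2a/\delta$. The size is then at most $2^{\delta m}(n')^a$ for every~$n'$. Since $m\geq k_0$, this contradicts non-uniform \#TW once $k_0$ is large enough.
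\end{proof}

\subsection{Reduction to Weighted \#SAT}

Answer set counters often break the cycles and then call a model counter. The cost of this step can be determined without complexity assumptions.

A \emph{weighted translation} of~$\Pi$ is a CNF formula over $\at(\Pi)$ and auxiliary variables, with rational weights on the auxiliary literals. The weight of a model is the product of the weights of its auxiliary literals. For every $I\subseteq\at(\Pi)$, the models extending~$I$ must have total weight $[I\text{ is an answer set of }\Pi]$. A translation in which the answer sets extend bijectively to the models is the special case where all weights are~$1$. Let $\gamma(\C)$ be the infimum of all~$\gamma$ such that every $\C$-program of treewidth~$k$ has a weighted translation of treewidth at most $\gamma(k+1)$. No bound on size or construction time is imposed.

\begin{theorem}[Optimal Cycle Breaking]\label{thm:trans}
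For every class~$\C$ we have $\gamma(\C)=\Theta(1+\log\rho(\C))$ with absolute constants; in particular, $\gamma(\C)$ is finite if and only if $\rho(\C)$ is. For every HCF program, a weighted translation of treewidth $\Oh(k+1+\log R(\Pi,\T))$ can be computed within the time of Theorem~\ref{thm:algo}.
\end{theorem}
\begin{proof}
Take the representation of~$h$ from Listing~\ref{alg:count}, of width $d\leq3^{k+1}R(\Pi,\T)$, and pad its dimensions to powers of two with zero coefficients. The formula has a variable for every $z\in Z$ and, for every node~$t$, a register of $\log d_t$ variables naming a coordinate. For each coefficient of~$\mu_t$, add a variable that is defined to be true exactly if the registers of~$t$ and its children name this coefficient. Its positive literal has the coefficient as its weight. Treat the entries of the vectors at a leaf~$z$ in the same way, using the register of the leaf and the variable~$z$. All other weights are~$1$.

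Expanding the bilinear maps shows that the models extending $A\subseteq Z$ have total weight~$h(A)$. By~\eqref{eq:h}, we have a weighted translation. It has a TD along the layout, with three registers per inner bag and a leaf bag for each coefficient variable. The width is $\Oh(1+\log d)$. Together with Lemma~\ref{lem:rank}, this proves the upper bounds.

For the lower bound we combine our reduction with an expander argument familiar from knowledge compilation, cf.~\cite{BCMS16}. There are $\varepsilon>0$ and $3$-regular graphs with arbitrarily many vertices~$m$ in which at least $\varepsilon m$ edges cross every partition into two parts of size at least~$m/3$~\cite{HLW06}. Let $F$ have the clause $\neg x\vee\neg y$ for every edge~$xy$. The crossing edges of such a partition contain an induced matching of size at least $\varepsilon m/13$, since choosing an edge excludes at most $12$ others. Set all variables outside the matching to false. The truth table of~$F$, arranged as a matrix along the partition, then becomes a Kronecker power of $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$. So this matrix has rank at least $2^{\varepsilon m/13}$.

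Take a member of~$\C$ with a separation of order~$q$ and rank $R\geq2$, and let $b=\lfloor\log R\rfloor$. Starting from a single bag, we get a $\C$-program~$\Pi_F$ of treewidth at most $3qm/b+\Oh(1)$. Let $F'$ be a weighted translation of~$\Pi_F$ of treewidth~$\tau$, and give the literal~$\odd$ the weight~$-1$. By Lemma~\ref{lem:correct}, the models of~$F'$ extending an assignment~$J$ of~$F$ now have total weight $\Delta\cdot[J\models F]$.

Choose a layout of~$F'$ in which $|X_t|\leq\tau+1$ for all~$t$. Some node~$t$ has between $m/3$ and $2m/3$ variables of~$F$ among its leaves. Once the values of~$X_t$ are fixed, the weighted sum factors into a part below~$t$ and a part outside. So the matrix of~$F$ along this partition has rank at most~$2^{\tau+1}$, and $\tau+1\geq\varepsilon m/13$. Letting $m$ grow yields
\[
\gamma(\C)\ \geq\ \frac{\varepsilon b}{39q}\ \geq\ \frac{\varepsilon}{78}\cdot\frac{\log R}{q}.
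\]
Thus $\gamma(\C)\geq(\varepsilon/78)\log\rho(\C)$. The same argument, applied to the program that guesses the variables of~$F$ and has its clauses as constraints, gives $\gamma(\C)\geq\varepsilon/13$.
\end{proof}

\section{Limits of Recognizable Parameters}

One may hope to replace~$\rho$ by a parameter that is easy to check. Call an isomorphism-invariant map~$p$ from strongly connected cores to natural numbers \emph{recognizable} if, for every~$c$, there are $c'\geq c$ and a polynomial-time algorithm that distinguishes $p\leq c$ from $p>c'$. The polynomial may depend on~$c$. Examples are the number of atoms, the feedback vertex number, the treewidth, and the directed treewidth~\cite{JRST01} of the dependency digraph.

\begin{theorem}[No Recognizable Characterization]\label{thm:noparam}
Assume TW. There is no recognizable parameter~$p$ such that, for every class~$\C$, counting for $\C$-programs is possible in time $2^{\Oh(k)}\cdot\poly(n)$ if and only if $p$ is bounded on~$\C$. The same holds for consistency in place of counting.
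\end{theorem}

The proof hides the core~$H_j$ of Example~\ref{ex:hard} behind an instance of the problem of paths with forbidden pairs~\cite{GMO76}. Let $F$ be a $3$-CNF formula with $M\geq1$ nonempty clauses. The gadget~$\Gamma$ has layers $0,\ldots,M+1$. Layer~$0$ consists of an atom~$s$, and layer $M+1$ of an atom~$t$. For $1\leq i\leq M$, layer~$i$ has one atom for each literal of clause~$i$. For an atom~$x$, let $K_x$ contain the atoms of later layers that stand for the complementary literal, with $K_t=\emptyset$. The gadget has the rules
\begin{align}
&x\leftarrow x',K_x&&\text{for $x$ in a layer $i\geq1$ and $x'$ in layer }i-1,\label{r:layer}\\
&s\leftarrow\at(\Gamma)\setminus\{s\}.\label{r:big}
\end{align}
The core $\Sigma(F,j)$ has a disjoint copy~$\Gamma_a$, with end atoms $s_a$ and~$t_a$, for every atom~$a$ of~$H_j$. For every rule $a\leftarrow B$ of~$H_j$, it has the \emph{outer rule} $s_a\leftarrow\{t_{a'}\mid a'\in B\}$. This core is strongly connected, and for fixed~$j$ it is computable in polynomial time.

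\begin{lemma}\label{lem:gap}
If $F$ is unsatisfiable, then $\rho(\{\Sigma(F,j)\})\leq8$. If $F$ is satisfiable, then $\Sigma(F,j)$ has a $\lfloor\log j!\rfloor$-bit cell of order at most~$3j$ whose matrix is the identity.
\end{lemma}
\begin{proof}
Suppose that an acyclic set $S\subseteq\Gamma$ contains a path from~$s$ to~$t$. An arc advances by at most one layer. So the first atoms $x_1,\ldots,x_M$ that the path visits in the layers $1,\ldots,M$ appear in this order. Each~$x_i$ is the head of a rule in~$S$, and this rule has~$K_{x_i}$ in its body. If $x_{i'}\in K_{x_i}$, then the arc from~$x_{i'}$ to~$x_i$ closes a cycle. Thus no two of the chosen literals are complementary, and $F$ is satisfiable.

Let $F$ be unsatisfiable and $S\subseteq\Sigma(F,j)$. A cycle that uses an outer rule passes through some~$\Gamma_a$ from~$s_a$ to~$t_a$, so $S\cap\Gamma_a$ is already cyclic. Hence $\acyc(S)=\prod_a\acyc(S\cap\Gamma_a)$, and the rank of a separation is the product of the ranks of the separations induced on the gadgets. In a gadget, a side that contains Rule~\eqref{r:big} contains all atoms. So all atoms of the other side lie in the induced separator, say of size~$q_a$. Every atom is the head of at most three gadget rules. The other side therefore has at most~$8^{q_a}$ subsets. Since the induced separators are disjoint parts of the whole separator, $\rho\leq8$.

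Let $F$ be satisfiable. Fix a model and choose a true literal~$x_i$ in each clause, and put $x_0=s$ and $x_{M+1}=t$. Let $\Sigma_2$ consist of the outer rules coming from~$H_j^2$, and let $\Sigma_1$ be the rest. Then $\Sigma_2$ has $3j$ atoms. In every gadget, select the rules $x_i\leftarrow x_{i-1},K_{x_i}$ for $1\leq i\leq M+1$ and a fact for each unchosen literal atom. No chosen atom lies in any~$K_{x_i}$. So the selection derives the whole gadget once~$s$ is derived, and it does not derive~$t$ otherwise.

The row for a permutation~$\pi$ consists of these selections, the outer rules coming from~$P_\pi$, and the fact~$s_{u_{\pi(1)}}$. The column for~$\pi'$ consists of the outer rules coming from~$Q_{\pi'}$. Every~$s_a$ is then the head of exactly one rule. So all atoms are derived if and only if $P_\pi\cup Q_{\pi'}$ is acyclic, that is, if and only if $\pi=\pi'$. Any $2^{\lfloor\log j!\rfloor}$ permutations give the cell.
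\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noparam}]
Suppose that $p$ is such a parameter for one of the two problems. By Theorem~\ref{thm:algo}, the problem is single-exponential on the class of all strongly connected cores with $\rho\leq8$. So $p\leq c$ on this class for some~$c$. Let $c'$ be as in the definition of recognizability. On the class of all cores with $p\leq c'$, the problem can be solved in time $2^{s_0k}\cdot\poly(n)$ for some~$s_0$. In either case, consistency can be decided there within this time.

Let $\delta$ be as in TW, and fix~$j$ with $9js_0/\lfloor\log j!\rfloor<\delta$. Suppose that some satisfiable~$F$ had $p(\Sigma(F,j))\leq c'$. Use its cell from Lemma~\ref{lem:gap}, which has constant size, in Lemmas~\ref{lem:correct} and~\ref{lem:width}. This reduces SAT at width~$k$ to consistency on the latter class at width $9jk/\lfloor\log j!\rfloor+\Oh(1)$, contradicting TW.

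Hence $p(\Sigma(F,j))>c'$ for every satisfiable~$F$. For unsatisfiable~$F$, Lemma~\ref{lem:gap} gives $p(\Sigma(F,j))\leq c$. So $3$-SAT is decidable in polynomial time, which also contradicts TW.
\end{proof}

\section{Conclusion and Future Work}

For counting the answer sets of HCF programs, the cost of positive cycles is measured by the rank of acyclicity matrices. One algorithm exploits a small rank whatever its cause. Under \#TW, every class with a large rank growth is correspondingly hard, and under non-uniform \#TW the algorithm stays optimal at the intermediate runtimes of Theorem~\ref{thm:univ}. The same quantity determines, unconditionally, the treewidth needed for weighted cycle breaking.

Several questions remain. Our upper bounds apply to consistency, but the lower bounds of Theorems~\ref{thm:class} and~\ref{thm:univ} use cancellation and are proved only for counting. Is $\rho<\infty$ also necessary for single-exponential consistency when the class restricts only the dependency digraph? Theorem~\ref{thm:noparam} concerns arbitrary classes of cores, so classes of digraphs closed under subgraphs might still have a description by forbidden structures. Finally, we do not know whether the negative weights in Theorem~\ref{thm:trans} can be avoided, and we have not tried to optimize the constants in the exponents.

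\end{document}
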